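\documentclass[12pt]{article}
\usepackage{fullpage,setspace,natbib,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\def\tilde{\widetilde}
\def\hat{\widehat}

\begin{document}

\title{A Universally Efficient Sketch for Regressions with Heteroskedastic Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample of size $n$ is to be replaced by a linear sketch before anything is known about the error variances. Random sampling and random projections can then both be inefficient by an arbitrarily large factor. We show that one deterministic sketch protects against every form of heteroskedasticity. It adds up consecutive observations, placing the $i$-th in a group of size about $i/m$. With $(1+o(1))\,m\log(n/m)$ rows, it retains at least a fraction $1-o(1)$ of the information in \emph{every} data-oblivious sketch with $m$ rows, for every linear combination of the coefficients and every distribution of the i.i.d.\ data. The competing sketch may be designed with knowledge of that distribution. No smaller sketch has this property: the leading constant $1$ is exact. The guarantee is attained by weighted least squares, which can be computed from the sketch when the variance is linear in the stored variables, and it extends to two-stage least squares. We also obtain the exact efficiency frontier of sign-symmetric sketches. It is generated by a curve whose two endpoints are random sampling and random projection.
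\end{abstract}

\newpage
\onehalfspacing

\section{Introduction}

Whoever releases a sketch of a large data set must choose the sketching scheme without knowing which regressions will be run on it. The algorithmic literature, beginning with \citet{sarlos} and surveyed in \citet{woodruff}, offers many schemes. Their statistical properties have been studied by \citet{rm}, \citet{dl}, \citet{aar} and \citet{wzd}, among others. \citet{ln} showed that the choice matters when the errors are heteroskedastic. Least squares has the homoskedastic variance after a random projection, and the sandwich variance after random sampling. Either can be the smaller. They also asked whether a sketching matrix can do the work of the weights in generalized least squares (GLS). Behind these findings lies a more basic question. Among all sketches, how much information can be retained under heteroskedasticity, and can it be retained without knowing the form of the heteroskedasticity?

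Existing optimality results do not answer this question. The lower bound of \citet{pw} covers all estimators but assumes constant variance. That of \citet{spo} concerns Gaussian sketches. \citet{ew} prove that a random orthonormal matrix is the best of all oblivious sketches for unweighted least squares on worst-case data. A worst-case criterion does not register what a sketch loses on a particular distribution, and we will see that this loss is unbounded.

In this paper we show that a very simple sketch, which we call \emph{harmonic grouping}, competes with all oblivious sketches on all distributions at once. It has one nonzero entry per column and uses no randomness. Theorem~\ref{thm:main} shows that about $m\log(n/m)$ of its rows are as informative as any $m$ rows. Theorem~\ref{thm:lower} shows that no sketch can do this with fewer rows, to first order. Both are finite sample inequalities. Theorem~\ref{thm:frontier} answers the question about GLS weights for sign-symmetric sketches, a class that contains uniform sampling and the usual random projections. Sections~\ref{sec:2sls} and~\ref{sec:practice} treat instrumental variables and feasible inference.

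Several ingredients have precedents. Regression on group totals goes back to \citet{pa}. Hashing at many scales is used by \citet{iw} for frequency moments and by \citet{cw} for approximating robust loss functions. Lower bounds of order $m\log(n/m)$ built from geometrically separated scales are familiar in sparse recovery \citep{dipw}. The leave-one-out formula in Lemma~\ref{lem:loo} is standard; see \citet{th} for its use with linear receivers. That an i.i.d.\ sketch acts like a ridge penalty was shown by \citet{dllm} and \citet{lpjbt}, and Lemma~\ref{lem:block} is a one-sided version of this fact. To our knowledge, the comparison of an arbitrary sketch with group totals, the sharp number of rows, and the frontier are new.

We write $[n]=\{1,\ldots,n\}$, $A^T$ for the transpose and $A^+$ for the Moore--Penrose inverse. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The Euclidean norm is $\|\cdot\|$, logarithms are natural, and $\Phi$ is the standard normal distribution function. The symbols $\rightarrow_p$, $\rightarrow_d$, $o_p$ and $O_p$ have their usual meanings.

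\section{Sketched GLS Estimation and Harmonic Grouping}\label{sec:main}

Consider the regression
\[
y_i=X_i^T\beta_0+e_i,\qquad i\in[n],
\]
with $X_i\in\mathbb R^p$, or $y=X\beta_0+e$ in matrix form. The sketched data are $(\tilde y,\tilde X)=(\Pi y,\Pi X)$, where $\Pi$ has $n$ columns.

\begin{assumption}\label{as:basic}
\begin{itemize}
\item[(i)] The triples $(X_i,\sigma_i,e_i)$ are i.i.d., with $\sigma_i>0$, $\E(e_i\mid X_i,\sigma_i)=0$, $\E(e_i^2\mid X_i,\sigma_i)=\sigma_i^2$ and $\E(\|X_i\|^2/\sigma_i^2)<\infty$.
\item[(ii)] The sketch is \emph{oblivious}: $\Pi$ is independent of the data.
\end{itemize}
\end{assumption}

The matrix $\Pi$ may be random or deterministic, and its law may depend on the distribution of the data. We call $\E\rank(\Pi)$ its \emph{size}.

Put $s_i=\sigma_i^2$, $\Omega=\diag(s_1,\ldots,s_n)$ and $M=\Pi^T(\Pi\Omega\Pi^T)^+\Pi$. GLS on the sketched data gives $(X^TMX)^{-1}X^TMy$, whose conditional variance is $(X^TMX)^{-1}$. We therefore define the \emph{information} in the sketch by
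\[
\I(\Pi):=\E(X^TMX).
\]
It limits the accuracy of every estimator, including one that is given $X$ and $\Omega$ in full.

\begin{lemma}\label{lem:info}
Let Assumption~\ref{as:basic} hold with conditionally normal errors, and let $B\succeq\I(\Pi)$ be positive definite. For any function $T$ of $(\Pi y,\Pi,X,\Omega)$, any $c\neq0$ and any $t>0$,
\[
\sup_{\beta_0}\P\left\{|T-c^T\beta_0|>t\,(c^TB^{-1}c)^{1/2}\right\}\ \ge\ 2\Phi(-t).
\]
\end{lemma}

We now define the sketch. Fix integers $m\ge1$ and $2\le L\le n/m$, and let
\[
k(i):=\min\bigl\{L,\ \max(1,\lceil i/m\rceil-1)\bigr\}.
\]
Divide the observations into consecutive groups, so that a group starting at observation $i$ has $k(i)$ members. The last group may have fewer. The \emph{harmonic grouping sketch} $\Pi^*=\Pi^*_{m,L}$ has one row for each group, and this row records the total of every variable over the group. Thus the first $2m$ observations are kept as they are, about $m$ are added in pairs, about $m$ in triples, and so on until the group size reaches $L$.

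The information per observation in the total of a group of size $K$ is
\[
H_K:=\frac1K\,\E\left[\frac{(X_1+\cdots+X_K)(X_1+\cdots+X_K)^T}{s_1+\cdots+s_K}\right].
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:basic} hold, and let $\Pi$ be any sketch of size at most $m$.
\begin{itemize}
\item[(i)] For every integer $L\ge2$,
\[
\I(\Pi)\ \preceq\ mH_1+m\sum_{K=1}^{L-1}H_K+nH_L .
\]
\item[(ii)] For $2\le L\le n/m$, the sketch $\Pi^*_{m,L}$ has at most $(m+1)\log L+n/L+m+2$ rows, and
\[
\I(\Pi^*_{m,L})\ \succeq\ \left(1-\frac{mL}{n}\right)\I(\Pi).
\]
\end{itemize}
\end{theorem}

No constant in the theorem depends on $p$ or on the distribution of the data. Suppose that $m\to\infty$ and $m/n\to0$, and take $L=\lfloor (n/m)/\sqrt{\log(n/m)}\rfloor$. Then $\Pi^*$ has at most $(1+o(1))\,m\log(n/m)$ rows, and $\I(\Pi^*)\succeq(1-o(1))\,\I(\Pi)$. The next result shows that this number of rows is needed.

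\begin{theorem}\label{thm:lower}
Let $1\le m\le n$ and $\theta>0$. Suppose that an oblivious sketch $\Pi^\circ$ satisfies $\I(\Pi^\circ)\ge\theta\,\I(\Pi)$ for every $m\times n$ matrix $\Pi$ and every finitely supported distribution of $(X_i,\sigma_i)$ with $p=1$. Then
\[
\E\rank(\Pi^\circ)\ \ge\ \theta\,(1-2m^{-1/3})\,m\,\{1+\log(n/m)\}.
\]
\end{theorem}

The two theorems also settle the comparison at equal size. Suppose that $R$ rows are available, with $R/n\to0$ and $R/\log(n/R)\to\infty$. Replacing $m$ by $R\ge m$ multiplies the bound in Theorem~\ref{thm:main}(i) by at most $R/m$. Harmonic grouping with $m\sim R/\log(n/R)$ therefore retains a fraction
\[
\frac{1+o(1)}{\log(n/R)}
\]
of the information in every sketch with $R$ rows. By Theorem~\ref{thm:lower}, no sketch with $R$ rows guarantees more. This is the exact cost of having to sketch without knowing the distribution.

The proofs are in the Appendix, but the idea behind Theorem~\ref{thm:main} is short. Fix $c$ and put $x_i=c^TX_i$. Whatever $\Pi$ is, GLS gives observation $i$ a weight of the form
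\[
(Mx)_i=\frac{x_i+a_i}{s_i+\lambda_i},
\]
where $a_i$ and $\lambda_i\in[0,\infty]$ do not depend on that observation. Here $\lambda_i$ is the variance of the noise that the other observations add to it. Define
\[
g(\lambda):=\E\left(\frac{s_i}{s_i+\lambda}\right),\qquad g(\infty):=0 .
\]
The size of the sketch equals $\sum_i\E g(\lambda_i)$, so that seeing one observation at noise level $\lambda$ uses up $\gamma=g(\lambda)$ of a row.

Now think of $\gamma$ as the chance that an observation is noisy on the scale $\lambda$. A member of a group of size $K$ has no noisy companion with probability $(1-\gamma)^{K-1}$, and
\[
\gamma\sum_{K=1}^{L-1}(1-\gamma)^{K-1}+(1-\gamma)^{L-1}=1 .
\]
This suggests that a weight of $\gamma$ on each group size below $L$, and a weight of one on size $L$, can match one observation in the competing sketch, whatever the value of $\lambda$. Lemma~\ref{lem:key} establishes such an inequality. The main difficulty is the term $a_i$, through which a sketch can exploit the conditional mean of the regressors given the variance.

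\section{Random Sampling and Random Projection}\label{sec:frontier}

Call $\Pi$ \emph{sign-symmetric} if the row spaces of $\Pi D$ and $\Pi$ have the same law for every diagonal matrix $D$ with entries $\pm1$. Uniform and Bernoulli sampling have this property. So do Gaussian projection (GP), countsketch (CS) and the subsampled randomized Hadamard transform (SRHT). For this class we can say exactly what is attainable at a given distribution.

In this section the distribution is fixed, $\E s_i$ and $\E\|X_i\|^2$ are finite, and $\E(X_iX_i^T)$ is nonsingular. Let
\[
A(\lambda):=\E\left(\frac{X_iX_i^T}{s_i+\lambda}\right),\qquad J(\lambda):=\frac{A(\lambda)}{g(\lambda)} .
\]
By dominated convergence, $J$ extends continuously to $[0,\infty]$, with
\[
J(0)=\E(X_iX_i^T/\sigma_i^2),\qquad J(\infty)=\E(X_iX_i^T)/\E(e_i^2)=:V_0^{-1}.
\]
For a probability measure $\nu$ on $[0,\infty]$, write $J_\nu=\int J\,d\nu$.

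\begin{theorem}\label{thm:frontier}
Let Assumption~\ref{as:basic} hold.
\begin{itemize}
\item[(i)] Every sign-symmetric sketch of size $m$ has $\I(\Pi)=mJ_\nu$ for some $\nu$.
\item[(ii)] Let $m\to\infty$ and $m/n\to0$. For every $\nu$ there are sign-symmetric sketches with at most $m$ rows and $\I(\Pi)\succeq(1-o(1))\,mJ_\nu$.
\item[(iii)] A sampling scheme of size $m$ has $\I(\Pi)=mJ(0)$. If $\sigma_i$ is bounded away from zero, $m\to\infty$ and $m/n\to0$, then GP, CS and SRHT with $m$ rows have $\I(\Pi)/m\to J(\infty)$.
\end{itemize}
\end{theorem}

Hence the weights that a sign-symmetric sketch can put in place of $\Omega^{-1}$ are the mixtures of $(\Omega+\lambda I)^{-1}$, and no others. The point $J(\lambda)$ is reached by sampling about $m/g(\lambda)$ observations and projecting them, in blocks, onto $m$ rows.

The matrix $V_0$ is the asymptotic variance that \citet{ln} found for unweighted least squares after GP or CS. By part (iii) and Lemma~\ref{lem:info}, that estimator is efficient given the projection, and learning $\Omega$ afterwards would not improve on it. Section~\ref{sec:examples} shows that the projection itself can be far from efficient.

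\section{Two-Stage Least Squares}\label{sec:2sls}

We now show that the information in $\Pi^*$ is attained by a standard estimator, and we allow the regressors to be endogenous. Let $Z_i\in\mathbb R^q$ be instruments, and let $W_i$ be exogenous variables that may affect the variance. Exogenous regressors are the special case $Z_i=X_i$, $\Gamma=I_p$, $v_i=0$ of the following assumption.

\begin{assumption}\label{as:iv}
\begin{itemize}
\item[(i)] The data $(y_i,X_i,Z_i,W_i)$ are i.i.d.\ from a fixed distribution, and $X_i=\Gamma^TZ_i+v_i$, where $\Gamma$ has rank $p$.
\item[(ii)] Given $(Z_i,W_i)$, the errors $e_i$ and $v_i$ have mean zero, $\E e_i^2=\sigma_i^2$, $\E e_i^4\le C\sigma_i^4$ and $\E\|v_i\|^2\le C\sigma_i^2$.
\item[(iii)] $\E(Z_iZ_i^T)$ is nonsingular, and $\E\|Z_i\|^8$, $\E\sigma_i^4$ and $\E\sigma_i^{-8}$ are finite.
\item[(iv)] $m=m_n\ge1$ and $L=L_n\ge2$ satisfy $mL/n\to0$.
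\end{itemize}
\end{assumption}

From here on, a tilde denotes multiplication by $\Pi^*$. The rows of the sketch are independent, and the error in row $j$ has conditional variance $\tilde s_j$, the total of $s_i$ over group $j$. Given estimates $\hat s_j$, let $\Delta=\diag(1/\hat s_j)$ and
\[
P_\Delta:=\Delta\tilde Z(\tilde Z^T\Delta\tilde Z)^{-1}\tilde Z^T\Delta,\qquad
\tilde V:=(\tilde X^TP_\Delta\tilde X)^{-1},\qquad
\tilde\beta:=\tilde V\tilde X^TP_\Delta\tilde y .
\]
This is weighted two-stage least squares (2SLS) with its conventional variance estimate. It reduces to weighted least squares when $Z=X$. Write $\I_Z(\Pi)=\E(Z^TMZ)$ and $\J_n=\Gamma^T\I_Z(\Pi^*)\Gamma$.

For the lower bound we use a parametric submodel. Suppose that $v_i=\pi e_i+w_i$ for some $\pi\in\mathbb R^p$, and that $e_i$ is $N(0,\sigma_i^2)$ given $(Z_i,W_i,w_i)$. For $d\in\mathbb R^p$ near zero, let $\P_d$ be the law of the data when
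\begin{equation}\label{eq:sub}
e_i(d)=e_i+Z_i^T\Gamma d,\qquad X_i=\Gamma^TZ_i+\pi e_i(d)+w_i,\qquad y_i=X_i^T\beta_0+e_i(d).
\end{equation}
Under $\P_d$ the first stage coefficient is $\Gamma(I_p+d\pi^T)$. The instruments remain valid, and the structural coefficient is $\beta_d=\beta_0+d/(1+\pi^Td)$.

\begin{theorem}\label{thm:iv}
Let Assumption~\ref{as:iv} hold.
\begin{itemize}
\item[(i)] Suppose that the $\hat s_j$ depend only on $\{(Z_i,W_i):i\in[n]\}$ and on an independent sample, and that $\max_j|\hat s_j/\tilde s_j-1|\rightarrow_p0$. Then
\[
\J_n^{1/2}(\tilde\beta-\beta_0)\rightarrow_dN(0,I_p),\qquad \J_n^{1/2}\tilde V\J_n^{1/2}\rightarrow_pI_p .
\]
\item[(ii)] In the model \eqref{eq:sub}, let $\Pi$ be any oblivious sketch of size at most $m$, and let $T_n$ be any function of $(\Pi y,\Pi X,\Pi,Z,W,\Omega)$. For all $c\ne0$, $t>0$ and small $\epsilon>0$,
\[
\liminf_{n\to\infty}\ \sup_{\|d\|\le\epsilon}\P_d\left\{|T_n-c^T\beta_d|>t\,(c^T\J_n^{-1}c)^{1/2}\right\}\ \ge\ 2\Phi(-t).
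\]
\end{itemize}
\end{theorem}

The normalization is by a matrix because group totals estimate one linear combination of the coefficients at rate $\sqrt n$ when the regressors have a nonzero mean.

\section{Practical Inference}\label{sec:practice}

For a general sketch, GLS requires the matrix $\Pi\Omega\Pi^T$, which is not a linear function of the sketched variables. For $\Pi^*$ it requires only the group totals of $\sigma_i^2$. Suppose that $\sigma_i^2=W_i^T\alpha$ for an unknown $\alpha$, and that $W_i$ is among the variables that are sketched. It may consist, for example, of cell dummies or of squares of the regressors. Then $\tilde s_j=\tilde W_j^T\alpha$, and one can proceed as follows.
\begin{enumerate}
\item Release $m_0$ additional observations, ungrouped, together with the sketch.
\item On these observations, regress the squared 2SLS residuals on $W_i$ to obtain $\hat\alpha$.
\item Compute $\tilde\beta$ and $\tilde V$ with $\hat s_j=\tilde W_j^T\hat\alpha$.
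\end{enumerate}

\begin{corollary}\label{cor:feasible}
Let Assumption~\ref{as:iv} hold with $\sigma_i^2=W_i^T\alpha$, $\|W_i\|\le C\sigma_i^2$ and $\E(W_iW_i^T)$ nonsingular. If $m_0\to\infty$, however slowly, the conclusions of Theorem~\ref{thm:iv}(i) hold for this procedure.
\end{corollary}

Conventional $t$ and Wald tests are then valid. The same sketch serves every regression that can be formed from the stored variables, each with its own variance function.

Corollary~\ref{cor:feasible} does not cover an arbitrary unknown variance function, but an approximation is enough to keep most of the guarantee. If $1\le W_i^T\alpha/\sigma_i^2\le\Lambda$, the same bounds hold for the group totals. Least squares with weights $1/(\tilde W_j^T\alpha)$ then has at most $\Lambda$ times the conditional variance of GLS. Robust standard errors should be used in that case.

\section{Three Illustrations}\label{sec:examples}

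The following comparisons are exact calculations.

\paragraph{Weighting can reverse the ranking of sampling and projection.}
In the heteroskedastic least squares experiment of \citet{ln}, the regressors are a constant and a $N(0,\Sigma)$ vector with unit variances, and $\sigma_i$ is the exponential of the last regressor. Projection outperforms unweighted sampling there. Weighting by $\sigma_i^{-2}$ shifts the mean of the normal vector but leaves its covariance unchanged. The slope block of $J(0)^{-1}$ is therefore $\exp(-2)\Sigma^{-1}$, while that of $V_0$ is $\exp(2)\Sigma^{-1}$. Sampling followed by GLS is about 55 times as efficient as least squares after projection.

\paragraph{Sampling and projection can fail together.}
Let $t>2$, and let $s_i$ equal $1$, $t$ and $t^2$ with probabilities $1-2/t$, $1/t$ and $1/t$. Let $X_i=\pm t$ when $s_i=t$, and $X_i=0$ otherwise. Then $J(0)=1$ and $J(\infty)\le1$. However, $A(t)=1/2$ and $g(t)\le5/(2t)$, so that $J(t)\ge t/5$. Every mixture of the two endpoints loses a factor of at least $t/5$.

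\paragraph{All sign-symmetric sketches can fail together.}
Let $t\ge2$ be an integer, and let $(X_i,\sigma_i)$ equal $(-1,1)$ with probability $1-1/t$ and $(t-1,t)$ otherwise. The regressor has mean zero. Since $X_i^2\le s_i$, we have $J(\lambda)\le1$ for every $\lambda$. A group of size $t$ consists only of observations of the first kind with probability at least $1/4$, so its total has information at least $t/4$. Theorem~\ref{thm:main} thus covers competitors that lie arbitrarily far beyond the frontier of Section~\ref{sec:frontier}.

\newpage
\appendix

\section{Appendix: Proofs for GLS}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Give $\beta_0$ the prior $N(0,h^2B^{-1})$. Given $(\Pi y,\Pi,X,\Omega)$, the law of $c^T\beta_0$ is normal with precision
\[
\chi=\{c^T(X^TMX+h^{-2}B)^{-1}c\}^{-1}=\min_{a:\,a^Tc=1}a^T(X^TMX+h^{-2}B)a .
\]
The second expression shows that $\E\chi\le(1+h^{-2})/(c^TB^{-1}c)$. The posterior probability that $|T-c^T\beta_0|>u$ is at least $2\Phi(-u\sqrt\chi)$, which is convex and decreasing in $\chi$. By Jensen's inequality, under the prior,
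\begin{equation}\label{eq:bayes}
\P\left\{|T-c^T\beta_0|>t\,(c^TB^{-1}c)^{1/2}\right\}\ge2\Phi\bigl(-t\sqrt{1+h^{-2}}\bigr).
\end{equation}
Now let $h\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mathcal V$ be the row space of $\Pi$. The matrix $\Omega^{1/2}M\Omega^{1/2}$ is the orthogonal projector onto $\Omega^{1/2}\mathcal V$. Hence $\tr(M\Omega)=\rank(\Pi)$, and for $x\in\mathbb R^n$,
\begin{equation}\label{eq:var}
x^TMx=\max_{u\in\mathcal V}\sum_{j=1}^n(2u_jx_j-s_ju_j^2),
\end{equation}
with the maximum attained only at $u=Mx$. Define
\[
\lambda_i:=\min\Bigl\{\sum_{j\ne i}s_ju_j^2:\ u\in\mathcal V,\ u_i=1\Bigr\},
\]
with $\lambda_i=\infty$ if the $i$-th column of $\Pi$ is zero.

\begin{lemma}\label{lem:loo}
We have $(Mx)_i=(x_i+a_i)/(s_i+\lambda_i)$, where $a_i$ is a linear function of $(x_j)_{j\ne i}$ whose coefficients depend only on $\Pi$ and $(s_j)_{j\ne i}$. In particular $M_{ii}=1/(s_i+\lambda_i)$, and
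\begin{equation}\label{eq:budget}
\sum_{i=1}^n\E g(\lambda_i)=\E\rank(\Pi).
\end{equation}
\end{lemma}

\begin{proof}
If $\lambda_i=\infty$, then $(Mx)_i=0$. Otherwise let $u^\circ$ attain the minimum that defines $\lambda_i$. Every $u\in\mathcal V$ can be written as $tu^\circ+u'$, with $t=u_i$, $u'\in\mathcal V$ and $u'_i=0$. Minimality gives $\sum_js_ju^\circ_ju'_j=0$. The objective in \eqref{eq:var} is therefore
\[
2t(x_i+a_i)-t^2(s_i+\lambda_i)+\text{a function of }u',\qquad a_i:=\sum_{j\ne i}u_j^\circ x_j .
\]
Maximizing over $t$ gives the first claim, and taking $x$ to be the $i$-th unit vector gives $M_{ii}$. Since $\lambda_i$ is independent of $s_i$, we have $\E(s_iM_{ii})=\E g(\lambda_i)$. Summing over $i$ gives \eqref{eq:budget}.
\end{proof}

The next lemma is the main step. It compares one observation in an arbitrary sketch with group totals.

\begin{lemma}\label{lem:key}
Let $(x,s),(x_1,s_1),(x_2,s_2),\ldots$ be i.i.d., with $s>0$ and $\E(x^2/s)<\infty$. Put
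\[
h_K:=\frac1K\,\E\frac{(x_1+\cdots+x_K)^2}{s_1+\cdots+s_K}.
\]
Fix $a\in\mathbb R$ and $\lambda\in[0,\infty]$, and let $u=(x+a)/(s+\lambda)$ and $\gamma=g(\lambda)$. Then, for every $L\ge2$,
\[
\E(2ux-su^2)\ \le\ \gamma h_1+\gamma\sum_{K=1}^{L-1}h_K+h_L .
\]
\end{lemma}

\begin{proof}
The case $\lambda=\infty$ is trivial. Since $2ux-su^2\le x^2/s$, the left side is at most $h_1$, which settles the case $\gamma\ge1/2$. Suppose then that $0<\gamma<1/2$, so that $0<\lambda<\infty$. We show that the left side is at most
\[
F:=\gamma\sum_{K=1}^{L-1}h_K+h_L .
\]
Replacing $(x,a,s)$ by $(x/\sqrt\lambda,a/\sqrt\lambda,s/\lambda)$, we may take $\lambda=1$.

\emph{Step 1: the left side.} Let $r=1/(1+s)$, so that $sr^2=r-r^2$. Put
\[
\rho=\E r=1-\gamma,\qquad \tau=\E r^2,\qquad b=\rho-\tau=\E(sr^2)>0,
\]
and for $l=1,2$ put $\mu_l=\E(r^lx)$ and $A_l=\E(r^lx^2)$. These are finite because $r\le\min(1,1/s)$. As $u=r(x+a)$,
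\begin{equation}\label{eq:left}
\E(2ux-su^2)=2(A_1+a\mu_1)-\E\{sr^2(x+a)^2\}=A_1+A_2+2a\mu_2-a^2b .
\end{equation}
It suffices to treat the maximizing value $a=\mu_2/b$, for which \eqref{eq:left} equals
\[
\Psi:=A_1+A_2+\mu_2^2/b .
\]

\emph{Step 2: a weight for each group.} Let $r_j=1/(1+s_j)$ and $\bar x=\mu_2/\tau$. For a constant $\kappa$ to be chosen, set
\[
w=\kappa\Bigl(\prod_{j=1}^Kr_j\Bigr)\Bigl\{a+\bar x+\sum_{j=1}^K(x_j-\bar x)\Bigr\}.
\]
We have $(\sum_jx_j)^2/\sum_js_j\ge2w\sum_jx_j-w^2\sum_js_j$, and $w$ is symmetric in the $K$ observations. Hence $h_K\ge2\E(wx_1)-\E(w^2s_1)$.

Write the expression in braces as $x_1+a+\sum_{j\ge2}(x_j-\bar x)$. Independence and $\E\{r^2(x-\bar x)\}=0$ give
\begin{align*}
\E(wx_1)&=\kappa\bigl[\rho^{K-1}(A_1+a\mu_1)+(K-1)\rho^{K-2}\,Y\bigr],\\
\E(w^2s_1)&=\kappa^2\bigl[\tau^{K-1}\E\{sr^2(x+a)^2\}+(K-1)\tau^{K-2}\,bD\bigr],
\end{align*}
where
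\[
Y:=\mu_1(\mu_1-\rho\bar x),\qquad D:=\E\{r^2(x-\bar x)^2\}=A_2-\mu_2^2/\tau\ \ge0 .
\]
Define the polynomials $U(z)=1+z+\cdots+z^{L-2}$ and $f(z)=\gamma U(z)+z^{L-1}$. They satisfy
\begin{equation}\label{eq:poly}
1-f(z)=(\rho-z)U(z),\qquad\text{so that}\qquad f(\rho)=1,\quad f'(\rho)=U(\rho).
\end{equation}
Choose $\kappa=1/f(\tau)$. Adding the lower bounds for $h_K$ with the weights that appear in $F$, and using \eqref{eq:left}, we obtain
\begin{equation}\label{eq:F}
F\ \ge\ \kappa\Psi+2\kappa f'(\rho)\,Y-\kappa^2\,bf'(\tau)\,D .
\end{equation}

\emph{Step 3: bounds on the coefficients.} Let $\xi=\kappa-1$ and $\eta=b/\tau$. By \eqref{eq:poly},
\[
\xi=\frac{bU(\tau)}{f(\tau)}=\frac{b}{\gamma+\tau^{L-1}/U(\tau)} .
\]
The function $z^{L-1}/U(z)$ is increasing for $z>0$, and $\tau<\rho$. Therefore
\begin{equation}\label{eq:xi}
0<bf'(\rho)\le\xi\le b/\gamma .
\end{equation}
The inequality $\rho^2\le\tau$ is equivalent to $b\rho\le\gamma\tau$. Since $1+\eta=\rho/\tau$ and $\gamma<1/2$, it follows that
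\begin{equation}\label{eq:eta}
\eta\le\gamma/\rho\le1,\qquad \xi(1+\eta)\le1,\qquad \kappa\le2 .
\end{equation}
Finally, $f$ is convex on $[0,\infty)$, so $bf'(\tau)\le f(\rho)-f(\tau)=\xi/\kappa$. Hence $\kappa^2bf'(\tau)\le2\xi$.

\emph{Step 4: conclusion.} Let $\delta=\mu_1-\mu_2=\E(sr^2x)$. By the Cauchy--Schwarz inequality, $A_1-A_2=\E(sr^2x^2)\ge\delta^2/b$. Thus
\[
\Psi-2D=A_1-A_2+\frac{\mu_2^2}{b}+\frac{2\mu_2^2}{\tau}\ \ge\ \frac{\delta^2+(1+2\eta)\mu_2^2}{b}.
\]
Inserting this into \eqref{eq:F} gives
\[
F-\Psi\ \ge\ \frac{\xi}{b}\bigl\{\delta^2+(1+2\eta)\mu_2^2\bigr\}+2\kappa f'(\rho)\,Y .
\]
If $Y\ge0$, we are done. If $Y<0$, use $f'(\rho)\le\xi/b$ from \eqref{eq:xi} and the identity $Y=(\delta+\mu_2)(\delta-\eta\mu_2)$ to get
\[
F-\Psi\ \ge\ \frac{\xi}{b}\bigl\{(1+2\kappa)\delta^2+2\kappa(1-\eta)\delta\mu_2+(1-2\xi\eta)\mu_2^2\bigr\}.
\]
By \eqref{eq:eta}, we have $1+2\kappa\ge\kappa^2$ and $1-2\xi\eta\ge(1-\eta)/(1+\eta)\ge(1-\eta)^2$. The expression in braces is therefore at least $\{\kappa\delta+(1-\eta)\mu_2\}^2\ge0$.
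\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $c\in\mathbb R^p$, and let $x=Xc$, $u=Mx$ and $h_K=c^TH_Kc$. By \eqref{eq:var},
\[
c^T\I(\Pi)c=\sum_{i=1}^n\E(2u_ix_i-s_iu_i^2).
\]
Each term is integrable, because $\sum_is_iu_i^2=x^TMx\le\sum_ix_i^2/s_i$. In the $i$-th term, condition on $\Pi$ and on the other observations. This fixes $(a_i,\lambda_i)$ and leaves the law of $(x_i,s_i)$ unchanged. By Lemmas~\ref{lem:loo} and~\ref{lem:key},
\[
\E(2u_ix_i-s_iu_i^2)\le\E g(\lambda_i)\Bigl(h_1+\sum_{K=1}^{L-1}h_K\Bigr)+h_L .
\]
Sum over $i$ and apply \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The number $h_K$ is the expectation of the convex function $(x,s)\mapsto x^2/s$ at a mean of $K$ observations. A mean of $K+1$ observations is the average of its leave-one-out means, so Jensen's inequality gives $H_{K+1}\preceq H_K$.

Since $k(\cdot)$ is nondecreasing, observation $i$ belongs to a group of size at most $k(i)$. Information adds over disjoint groups. Hence
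\[
\I(\Pi^*)\ \succeq\ \sum_{i=1}^nH_{k(i)}=mH_1+m\sum_{K=1}^{L-1}H_K+(n-mL)H_L ,
\]
which is at least $1-mL/n$ times the bound in part (i).

It remains to count the groups. There are $2m$ that start at $i\le2m$. A group that starts at $i\in(2m,mL]$ has $k(i)\ge(i-m)/m$, so $i-m$ grows by a factor of at least $1+1/m$ from that start to the next. There are thus at most $1+\log L/\log(1+1/m)\le1+(m+1)\log L$ such groups. At most $n/L-m+1$ groups start after $mL$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that $m>8$, since the bound is trivial otherwise. Put $\delta=m^{-1/3}$, and fix an integer $T$ and a number $\Lambda>1$. Let the level $\ell_i$ be uniform on $[T]$, and let $s_i=\Lambda^{-\ell_i}$. For $t\in[T]$, let $\I_t$ denote the information when $X_i=\pm\sigma_i1\{\ell_i=t\}$, with independent fair signs. The signs remove the off-diagonal terms, so for every oblivious $\Pi$,
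\begin{equation}\label{eq:split}
\I_t(\Pi)=\sum_{i=1}^n\E\bigl(s_iM_{ii}1\{\ell_i=t\}\bigr),\qquad \sum_{t=1}^T\I_t(\Pi)=\E\rank(\Pi).
\end{equation}

For each $t$ we construct a competitor. Let $N_t=\min\{n,\lceil(1-\delta)mT/t\rceil\}$. Choose an $m\times n$ matrix $\Pi_t$ such that any $m$ or fewer of its first $N_t$ columns are linearly independent and its other columns are zero. A Vandermonde matrix padded with zeros will do.

Fix $i\le N_t$, and let $S$ be the set of $j\in[N_t]\setminus\{i\}$ with $\ell_j\le t$. Then $|S|$ is binomial with mean at most $(1-\delta)m$. By Chebyshev's inequality,
\[
\P(|S|\ge m)\le\frac{m}{(\delta m)^2}=\delta .
\]
If $|S|<m$, the row space of $\Pi_t$ contains a vector $u$ that has $u_i=1$ and vanishes on $S$. There are finitely many triples $(t,i,S)$, so we can arrange that $\|u\|^2\le C$, where $C$ does not depend on $\Lambda$. It follows that $\lambda_i\le C\Lambda^{-t-1}$. If also $\ell_i=t$, Lemma~\ref{lem:loo} gives $s_iM_{ii}\ge1/(1+C/\Lambda)$. As $S$ is independent of $\ell_i$,
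\[
\I_t(\Pi_t)\ \ge\ \frac{N_t}{T}\cdot\frac{1-\delta}{1+C/\Lambda}.
\]

By hypothesis, $\I_t(\Pi^\circ)\ge\theta\,\I_t(\Pi_t)$ for every $t$. Sum over $t$, use \eqref{eq:split}, and let $\Lambda\to\infty$ to obtain
\[
\E\rank(\Pi^\circ)\ \ge\ \theta(1-\delta)^2\,\frac1T\sum_{t=1}^T\min\Bigl(n,\frac{mT}{t}\Bigr).
\]
As $T\to\infty$, the average tends to $\int_0^1\min(n,m/z)\,dz=m\{1+\log(n/m)\}$. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}}

\begin{lemma}\label{lem:block}
Let $G$ be a $k\times K$ matrix with i.i.d.\ $N(0,1)$ entries, used to sketch $K$ observations. Let $0<\lambda<\infty$ and $\epsilon=k^{-1/4}$. If $Kg(\lambda)\le(1-\epsilon)k$, then $\I(G)\succeq(1-\epsilon)KA(\lambda)$.
\end{lemma}

\begin{proof}
Let $G_j$ be the columns of $G$, and put
\[
\eta=\epsilon k\lambda,\qquad S=\Bigl(\eta I_k+\sum_{j\ge2}s_jG_jG_j^T\Bigr)^{-1},\qquad \zeta=G_1^TSG_1,\qquad \bar\zeta=\E\zeta=\E\tr S .
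\]
Note that $\zeta$ is independent of $(X_1,s_1)$. With $B=G\Omega G^T$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
M_{11}\ \ge\ G_1^T(B+\eta I_k)^{-1}G_1=\frac{\zeta}{1+s_1\zeta}\ \ge\ \frac{\min(1,\lambda\zeta)}{s_1+\lambda}.
\end{equation}
Take expectations in the identity $k=\eta\tr(B+\eta I_k)^{-1}+\sum_js_jG_j^T(B+\eta I_k)^{-1}G_j$. Jensen's inequality, applied to the concave function $\zeta\mapsto s_1\zeta/(1+s_1\zeta)$, yields $k\le\eta\bar\zeta+Kg(1/\bar\zeta)$. If $\bar\zeta<1/\lambda$, the right side would be less than $\epsilon k+(1-\epsilon)k$. Hence $\lambda\bar\zeta\ge1$.

Next we bound the variance of $\eta\zeta$. Given $S$, it is $2\eta^2\tr S^2\le2k$. Deleting the term $j$ from $S^{-1}$ increases $\eta\tr S$ by at most $s_jG_j^TSG_j$, again by the Sherman--Morrison formula. These numbers lie in $[0,1]$ and sum to at most $k$. The Efron--Stein inequality therefore gives $\Var(\eta\tr S)\le k$, so that $\Var(\eta\zeta)\le3k$. Consequently,
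\[
\E\min(1,\lambda\zeta)\ \ge\ \E\min(1,\zeta/\bar\zeta)=1-\frac{\E|\eta\zeta-\eta\bar\zeta|}{2\eta\bar\zeta}\ \ge\ 1-\frac{\sqrt{3k}}{2\epsilon k}\ \ge\ 1-\epsilon .
\]
Changing the sign of $G_j$ shows that the off-diagonal entries of $M$ have mean zero given the data. Thus $\I(G)=K\,\E(M_{11}X_1X_1^T)$, and \eqref{eq:sm} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
(i) The matrix $M$ depends on $\Pi$ only through its row space, and replacing $\Pi$ by $\Pi D$ replaces $M$ by $DMD$. The off-diagonal entries of $M$ thus have mean zero given the data. By Lemma~\ref{lem:loo},
\[
\I(\Pi)=\sum_i\E A(\lambda_i)=\sum_i\E\{g(\lambda_i)J(\lambda_i)\}.
\]
Take $\nu(d\lambda)=m^{-1}\sum_ig(\lambda)\P(\lambda_i\in d\lambda)$, which has mass one by \eqref{eq:budget}.

(ii) The function $J$ is continuous and positive definite on $[0,\infty]$. By approximation and a diagonal argument, we may assume that $\nu$ has finite support in $(0,\infty)$. Fix a large $k$ and let $\epsilon=k^{-1/4}$. For each support point $\lambda$, apply $\lfloor\nu(\{\lambda\})m/k\rfloor$ independent Gaussian blocks with $k$ rows to disjoint sets of $K=\lfloor(1-\epsilon)k/g(\lambda)\rfloor$ observations. This uses at most $m$ rows and $O(m)=o(n)$ observations. By Lemma~\ref{lem:block}, each block has information at least $(1-\epsilon)\{(1-\epsilon)k-1\}J(\lambda)$. Now let $k\to\infty$ sufficiently slowly with $n$.

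(iii) Under sampling, $\lambda_i$ is $0$ or $\infty$, so the measure $\nu$ in (i) is concentrated at zero. For the projections, let $P$ be the orthogonal projector onto $\mathcal V$, and suppose that $s_i\ge s_0>0$. Lemma~\ref{lem:loo} with $\Omega=I_n$ shows that $\lambda_i\ge s_0(1/P_{ii}-1)$. For fixed $\Lambda<\infty$, Markov's inequality then gives
\[
\sum_i\P(\lambda_i\le\Lambda)\le(1+\Lambda/s_0)^2\sum_i\E P_{ii}^2 .
\]
For GP, $P_{ii}$ has the Beta$(m/2,(n-m)/2)$ law. For CS, it is the reciprocal of the size of the bucket that contains $i$. For SRHT, it equals $\rank(\Pi)/n$. In each case $\sum_i\E P_{ii}^2=O(m^2/n)=o(m)$ and $\E\rank(\Pi)\sim m$. Hence $\nu([0,\Lambda])\to0$, and the claim follows from (i).
\end{proof}

\section{Appendix: Proofs for 2SLS}

In this appendix, $C$ denotes constants that depend only on the distribution of the data. Let $u_j=\tilde Z_j/\tilde s_j^{1/2}$ and $\I_n=\I_Z(\Pi^*)=\sum_j\E(u_ju_j^T)$.

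\begin{lemma}\label{lem:lyap}
Under Assumption~\ref{as:iv}, the smallest eigenvalue of $\I_n$ tends to infinity, and $\sum_j\E(c^Tu_j)^4\to0$ uniformly over $c$ with $c^T\I_nc=1$.
\end{lemma}

\begin{proof}
Let group $j$ have size $K$, and put $Y=c^T\tilde Z_j$ and
\[
d_K:=\E Y^2/K=\Var(c^TZ_i)+K(\E c^TZ_i)^2\ \ge\ \E(c^TZ_i)^2 .
\]
By Assumption~\ref{as:iv}(iii), $\E(c^TZ_i)^8\le C\{\E(c^TZ_i)^2\}^4$ for all $c$. Rosenthal's inequality then gives $\E Y^8\le C(Kd_K)^4$, and H\"older's inequality gives $(\E|Y|)^2\ge Kd_K/C$. By Jensen's inequality, $\E\tilde s_j^{-4}\le CK^{-4}$. Two applications of the Cauchy--Schwarz inequality yield
\[
\E(c^Tu_j)^4\le Cd_K^2,\qquad \E(c^Tu_j)^2\ge(\E|Y|)^2/\E\tilde s_j\ge d_K/C .
\]
The number $R_L$ of groups of size $L$ is at least $n/L-m-2$, which tends to infinity. Since $c^T\I_nc\ge R_Ld_L/C$, the first claim follows. If $c^T\I_nc=1$, then $d_K\le d_L\le C/R_L$ for all $K\le L$, and so
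\[
\sum_j\E(c^Tu_j)^4\le Cd_L\sum_j\E(c^Tu_j)^2\le C/R_L . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iv}(i)]
Let $N=\J_n^{-1/2}$, which tends to zero by Lemma~\ref{lem:lyap}. Put $\varepsilon_j=\tilde e_j/\tilde s_j^{1/2}$. Given the exogenous variables, the $\varepsilon_j$ are independent, with mean zero, variance one and bounded fourth moments. The pairs $(u_j,\varepsilon_j)$ are independent across groups. Lemma~\ref{lem:lyap}, with Chebyshev's inequality and Lyapunov's central limit theorem, gives
\begin{equation}\label{eq:clt}
\I_n^{-1/2}\Bigl(\sum_ju_ju_j^T\Bigr)\I_n^{-1/2}\rightarrow_pI_q,\qquad N\Gamma^T\sum_ju_j\varepsilon_j\rightarrow_dN(0,I_p).
\end{equation}

Let $\omega_j=\tilde s_j/\hat s_j$, so that $\max_j|\omega_j-1|\rightarrow_p0$, and let $Q=\tilde Z^T\Delta\tilde Z=\sum_j\omega_ju_ju_j^T$. By \eqref{eq:clt}, $Q$ is positive definite with probability tending to one, and $N\Gamma^TQ\Gamma N\rightarrow_pI_p$. Now condition on the exogenous variables and on the independent sample, which fixes the $u_j$ and $\omega_j$. Computing conditional second moments gives
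\[
Q^{-1/2}\tilde Z^T\Delta\tilde e=O_p(1),\qquad Q^{-1/2}\tilde Z^T\Delta\tilde v=O_p(1),\qquad N\Gamma^T\sum_j(\omega_j-1)u_j\varepsilon_j=o_p(1).
\]
Since $\tilde X=\tilde Z\Gamma+\tilde v$ and $N\to0$,
\[
G:=Q^{-1/2}\tilde Z^T\Delta\tilde XN=Q^{1/2}\Gamma N+o_p(1),\qquad N\tilde V^{-1}N=G^TG\rightarrow_pI_p .
\]
It follows that
\[
N^{-1}(\tilde\beta-\beta_0)=(G^TG)^{-1}G^TQ^{-1/2}\tilde Z^T\Delta\tilde e=N\Gamma^T\sum_ju_j\varepsilon_j+o_p(1),
\]
and \eqref{eq:clt} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iv}(ii)]
Reveal $w=(w_i)$ to the estimator as well. The law of $(\Pi,Z,W,\Omega,w)$ does not depend on $d$. Given these variables, $(\Pi y,\Pi X)$ is a function of $\Pi(Z\Gamma d+e)$. This is the setting of Lemma~\ref{lem:info}, with regressors $Z\Gamma$ and coefficient $d$. By Theorem~\ref{thm:main}(ii), the information is at most $B:=\J_n/(1-mL/n)$.

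Give $d$ the prior $N(0,h^2B^{-1})$, and fix $t'>t$. By \eqref{eq:bayes},
\[
\P\left\{|T_n-c^T\beta_0-c^Td|>t'(c^TB^{-1}c)^{1/2}\right\}\ge2\Phi\bigl(-t'\sqrt{1+h^{-2}}\bigr).
\]
By Lemma~\ref{lem:lyap}, $d\rightarrow_p0$ under the prior. Hence $\|d\|\le\epsilon$ with probability tending to one, and
\[
c^T(\beta_d-\beta_0)-c^Td=-c^Td\,\frac{\pi^Td}{1+\pi^Td}=o_p\bigl((c^TB^{-1}c)^{1/2}\bigr).
\]
Also $c^TB^{-1}c\sim c^T\J_n^{-1}c$. The limit inferior in the theorem is therefore at least $2\Phi(-t'\sqrt{1+h^{-2}})$. Let $t'\downarrow t$ and $h\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:feasible}]
The moments $\E e_i^4$, $\E\|W_i\|^2$ and $\E(\|W_i\|\|X_i\|^2)$ are finite under the stated conditions. The 2SLS estimator on the $m_0$ ungrouped observations is consistent, so the law of large numbers gives
\[
\hat\alpha\rightarrow_p\{\E(W_iW_i^T)\}^{-1}\E(W_ie_i^2)=\alpha .
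\]
Moreover $\|\tilde W_j\|\le C\tilde s_j$, so that $\max_j|\hat s_j/\tilde s_j-1|\le C\|\hat\alpha-\alpha\|\rightarrow_p0$. Theorem~\ref{thm:iv}(i) applies.
\end{proof}

\end{document}
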